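# Boosting Many Classes Sequentially using Three ResNet Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many channels a sequentially trained residual network needs in order to boost a weak learner with edge $\gamma$ on $C$ classes. Three channels of logarithmic precision suffice, for every $C$ and $\gamma$. Two of them hold class labels. With $k\ge2$ label channels, the optimal depth for training error $\varepsilon$ is
$$\Theta_k\big(\gamma^{-2}\,\log^{(k-1)}(1/\gamma)\,\log(1/\varepsilon)\big),$$
where $\log^{(j)}$ is the $j$-times iterated logarithm. The lower bound holds for $C\ge 2/\gamma$ and for all blocks that only compare and copy labels. In contrast, any network that adds up encoded votes needs $\tilde\Omega(\min\{C,\gamma^{-2}\log C\})$ channels. The greedy oracle of BoostResNet can fail with nearly $C/2$ channels, even when its modules are unrestricted.

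## 1 Introduction

How many channels does a residual network need to boost a problem with $C$ classes? And can boosting over features use fewer of them than boosting over labels?

Huang, Ash, Langford and Schapire (2018) train a ResNet one block at a time and analyze the procedure, BoostResNet, as boosting. They stress that the $n$ *channels* of the network are distinct from the $C$ *classes* of the problem. However, $n$ does not appear in their training error bound. Their hypothesis is that each block improves on its predecessor, which presupposes that the channels leave room for improvement.

A classical multiclass booster keeps one score per class for each example. A residual block can do more than add to scores: it can read its channels and decide what to forget. We show that this ability removes the need for scores altogether, and we determine its cost in depth.

### 1.1 Summary of Results

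We use the standard multiclass weak learning condition, with one weak hypothesis per block.

**Few channels suffice.** We train networks with $k$ channels that hold labels and one auxiliary channel. Their training error is $\exp(-\Omega_k(\gamma^2T/\log^{(k-1)}(1/\gamma)))$ at depth $T$, with no dependence on $C$ (Theorem 4.1). Depth $\Omega(\gamma^{-2}\log(1/\varepsilon))$ is needed even for two classes and unlimited memory (Freund, 1995). So three channels lose a factor $\log(1/\gamma)$, four lose $\log\log(1/\gamma)$, and so on.

**The iterated logarithm is necessary.** For each $k\ge2$, no training algorithm for such networks has a better exponent, up to a factor depending only on $k$. With one label channel, boosting is impossible (Theorem 4.2).

**Existing methods need many channels.** If blocks are affine in their channels, then $\tilde\Omega(\min\{C,\gamma^{-2}\log C\})$ channels are required at any depth (Theorem 5.1). If blocks are arbitrary but each minimizes the exponential loss, training can stall at nearly chance accuracy with $\Omega(C)=\Omega(\gamma^{-2})$ channels (Theorem 5.2).

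### 1.2 Related Works

AdaBoost.MM (Mukherjee and Schapire, 2013) keeps $C$ scores per example. Output codes (Dietterich and Bakiri, 1995) and random projections (Paisitkriangkrai et al., 2013) compress these scores. At edge $\gamma$, nearly orthogonal codewords give $O(\gamma^{-2}\log C)$ channels, and Theorem 5.1 shows that this is almost the limit of the approach. Brukhim et al. (2023) remove the dependence on $C$ under a different weak learning condition, using lists of at least about $1/\gamma$ labels per example. The smallest channel count we can derive from earlier work is $O(1/\gamma)$, by passing the votes through the summary of Misra and Gries (1982).

Our reduction from boosting to a game follows the drifting games of Schapire (2001) and Mukherjee and Schapire (2013). The votes in that game form a many-valued version of the sources of Santha and Vazirani (1986). Using a vector of guaranteed payoffs as memory is a standard device in games of incomplete information (Aumann and Maschler, 1995). Our amplification step adapts the counter of Boyer and Moore (1991).

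Iterated logarithms also occur in finding the most biased of many coins with few rounds of adaptivity (Agarwal et al., 2017). For that problem, storing a single coin already gives optimal sample complexity (Assadi and Wang, 2020). The coins there have fixed biases. A weak learner can react to what has been stored, and our lower bound exploits this.

**Comparison with BoostResNet.** Huang et al. bound the multiclass error by $(C-1)e^{-\gamma^2T/2}$, assuming that the edges of successive classifiers grow at a prescribed rate. Later analyses of feature boosting also place a condition on the learned representation (Nitanda and Suzuki, 2018; Suggala et al., 2020). We use the same notion of edge as Huang et al., but assume only that a weak learner attains edge $\gamma$. The adequacy of the channels is proved rather than assumed.

## 2 Preliminaries

The training set is $(x_1,y_1),\dots,(x_m,y_m)$, with $y_i\in[C]$.

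**Weak Learning Condition.** A *$\gamma$-weak learner* receives weights $c(i,l)\ge0$ for $l\ne y_i$. It returns $h:\mathcal X\to[C]$ with
$$\sum_i\sum_{l\ne y_i}c(i,l)\big(\mathbf 1[h(x_i)=y_i]-\mathbf 1[h(x_i)=l]-\gamma\big)\ge0. \tag{1}$$
We call $h(x)$ a *vote*. By the minimax theorem, a finite class supports such a learner exactly when some weighted vote of its members has margin $\gamma$ on every example. Subject to (1), the weak learner is arbitrary. In particular, it may depend on the blocks already trained.

**A Residual Block.** The *stream* $g_t(x)\in\mathbb R^n$ starts at $g_1=0$ and evolves by
$$g_{t+1}(x)=g_t(x)+f_t\big(g_t(x),h_t(x)\big).$$
The input $x$ is carried along unchanged and is read only by the weak hypotheses. It is not counted among the $n$ channels. An affine head maps $g_{T+1}(x)$ to class scores.

**Sequential Training.** In round $t$, the algorithm chooses weights, receives $h_t$, chooses $f_t$, and freezes the block.

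**Iterated Logarithms.** We write $\lambda_1=\max\{2,\ln(1/\gamma)\}$ and $\lambda_{r+1}=\max\{2,\ln\lambda_r\}$.

## 3 ResNet in the Voting Game Framework

A real number of unlimited precision can store anything. To make the channel count meaningful, we specify what a channel holds.

**Definition 3.1.** A *$k$-label ResNet* has $k$ *slots* and one auxiliary channel $u$. Each slot is empty or holds a label, and the stored labels are distinct. A block compares the vote with the slots. The *outcome* $o$ is either a *hit* on slot $j$ or a *miss*. A table indexed by $(u,o)$ then gives the new $u$, and says for each slot whether it receives the contents of a specified old slot, the vote, or nothing. The prediction is the final content of slot 1.

This network has $k+1$ channels, and it treats all class names alike. If slot 1 holds $l$, the affine head that gives class $c$ the score $2cl-c^2$ outputs $l$.

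**Definition 3.2.** A *$\gamma$-source* for the label $y$ draws each vote from a distribution $s$ with $s(y)\ge s(l)+\gamma$ for all $l\ne y$. It may choose $s$ after seeing all earlier votes and streams. A *rule* is a sequence of $T$ tables whose entries may be randomized.

Given a rule, let $\phi_{T+1}(g,y)$ be the indicator that the stream $g$ does not predict $y$. Define
$$a_t(g,y,v)=\mathbb E\,\phi_{t+1}(g',y),\qquad \phi_t(g,y)=\max_s\sum_v s(v)\,a_t(g,y,v). \tag{2}$$
Here $g'$ is the stream that table $t$ produces from $g$ and the vote $v$, and $s$ ranges over the distributions in Definition 3.2. Thus $\phi_t$ is the rule's worst-case probability of error from round $t$ on.

**Algorithm 1: Sequential training from a rule.** For $t=1,\dots,T$:

1. For each example $i$, let $c(i,l)$ be optimal dual multipliers of the constraints $s(y_i)\ge s(l)+\gamma$ in (2), at $g=g_t(x_i)$.
2. Obtain $h_t$ from the weak learner with weights $c$.
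3. For each table entry $(u,o)$, fix the choice in the rule's support that minimizes $\sum_i\phi_{t+1}(g_{t+1}(x_i),y_i)$.

**Lemma 3.3.**

(i) If a rule errs with probability at most $\varepsilon$ against every $\gamma$-source, then Algorithm 1 has training error at most $\varepsilon$.

(ii) Suppose that for each $y$ there is a $\gamma$-source against which every sequence of $T$ tables errs with probability at least $\varepsilon$. Suppose its probabilities are rational and depend only on earlier votes and slot contents. Then some training set and $\gamma$-weak learner force training error at least $\varepsilon$ on every sequentially trained $k$-label ResNet of depth $T$.

See Appendix A for the proof.

## 4 Multiclass Boosting with Few Channels

### 4.1 Training Error Analysis

**Theorem 4.1 [Training error bound].** Let $k,C\ge2$ and $0<\gamma\le1/2$. There is an integer $\tau=O(k^2\lambda_{k-1}/\gamma^2)$ with the following property. For every multiple $T$ of $\tau$, there is a rule with which Algorithm 1 trains a $k$-label ResNet to training error at most
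$$e^{-T/(4\tau)},$$
on every training set and with every $\gamma$-weak learner. The auxiliary channel takes at most $(k/\gamma)^{O(k)}T$ values.

The proof is in Appendix B. With $k=\log^*(1/\gamma)+1$, the depth is within a factor $O(\log^*(1/\gamma))^2$ of the optimum for unlimited memory.

**Interpretation.** If two labels each receive about a fraction $p$ of the votes, it takes about $p/\gamma^2$ votes to tell which is $y$. The source can therefore slow comparisons by raising $p$. But $y$ must then also receive a fraction $p$, so fresh votes become better candidates.

Progress is slow only when the least likely stored label is far less likely than the next one, and the slowdown is the logarithm of that ratio. The comparison one place higher is then fast, unless its own ratio is exponentially larger. The $k-1$ ratios must form a tower that stays below about $1/\gamma$.

### 4.2 Implementation

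The rule does not depend on the data. It is found by linear programming in time $(k/\gamma)^{O(k)}$ (Appendix B.3). By symmetry, $\phi_t$ depends on an example only through $u$, the set of occupied slots, and the position of $y_i$. All wrong labels that are not stored can share one weight.

**Memory Efficiency.** Training keeps only the current stream of each example. For $k=2$ this is $O(\log(CT/\gamma))$ bits, and $\log_2C$ bits are needed just to name a class.

### 4.3 A Matching Lower Bound

**Theorem 4.2 [Depth lower bound].** For every $k\ge1$ there are $c_k,\gamma_k>0$ such that the following holds for all $\gamma\le\gamma_k$, $C\ge2/\gamma$ and $T$. Some training set and $\gamma$-weak learner force every sequentially trained $k$-label ResNet of depth $T$ to have training error at least
$$\tfrac12\exp\Big(-\frac{\gamma^2T}{c_k\lambda_{k-1}}\Big)\quad\text{if }k\ge2,\qquad\qquad \tfrac12\quad\text{if }k=1.$$
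The auxiliary channel may be unbounded.

See Appendix C for the proof. For fixed $k\ge2$ and $\varepsilon\le1/4$, the two theorems give the optimal depth stated in the abstract.

## 5 Channels Required by Existing Methods

Algorithm 1 uses blocks that are nonlinear in the stream, and it does not minimize the exponential loss. We show that both choices matter.

### 5.1 Boosting over Labels

Call a network *additive* if $f_t(g,v)=B_tg+b_t(v)$ for arbitrary matrices $B_t$ and maps $b_t:[C]\to\mathbb R^n$. This includes weighted plurality votes and output codes, whether fixed or learned. Ties in the scores count as errors.

**Theorem 5.1 [Width of additive networks].** Let $\gamma\le1/13$ and $C\ge2$. There are a training set and a finite class supporting a $\gamma$-weak learner such that every additive network over this class with zero training error has
$$n+1=\Omega\Big(\min\Big\{C,\ \frac{\log C}{\gamma^2\log(1/\gamma)}\Big\}\Big).$$
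This holds at every depth, and also under end-to-end training.

See Appendix D for the proof.

### 5.2 The Greedy Oracle

The multiclass oracle of Huang et al. (their Algorithm 4) chooses the next module and the head to minimize $\sum_i\sum_{l\ne y_i}e^{F(x_i,l)-F(x_i,y_i)}$, where $F$ denotes the scores. We let it minimize exactly over the head, the hypothesis $h_t\in\mathcal H$, and *all* functions $f_t$.

**Theorem 5.2 [Greedy training stalls].** Let $C\ge4$ be a power of $4$, let $1\le n\le(C-\sqrt C)/2$, and let $\gamma=1/(24(\sqrt C+2))$. There are a training set and a finite class $\mathcal H$ supporting a $\gamma$-weak learner on which the greedy oracle with $n$ channels has training error at least $1-2/C$ at every depth.

See Appendix E for the proof. Algorithm 1 fits the training sets of both theorems with three channels.

## 6 Conclusions and Future Works

The number of channels needed for boosting is independent of the number of classes and of the edge. Each label channel beyond the second replaces the overhead in depth by its logarithm. Neither additive networks nor exact greedy training can match this.

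Our constants and our hard training sets are large, and we make no claim about practical performance. Theorem 4.2 concerns blocks that compare and copy labels. We do not know whether arbitrary computation on $O(\log(C/\gamma))$ bits can remove the iterated logarithm.

# Appendix

## A Proof for Lemma 3.3: Boosting and the Voting Game

(i) By linear programming duality in (2), every label $v$ satisfies
$$a_t(g_t(x_i),y_i,v)+\sum_{l\ne y_i}c(i,l)\big(\mathbf 1[v=y_i]-\mathbf 1[v=l]-\gamma\big)\le\phi_t(g_t(x_i),y_i).$$
Set $v=h_t(x_i)$, sum over $i$, and apply (1). This shows that the expected sum of potentials does not increase under the randomized table. Step 3 does at least as well as the expectation. The sum starts at no more than $\varepsilon m$ and ends at the number of training errors.

(ii) There are finitely many histories of votes and slot contents. Hence the probabilities used by the sources have a common denominator $D$. Take $D^T$ distinct examples of each class.

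In round $t$, group the examples by their label and their past votes. By induction, each group's size is a multiple of $D^{T-t+1}$. Within each group, assign votes in exactly the proportions prescribed by the source, in a uniformly random order.

Each example's vote then has a distribution with margin $\gamma$. So the left side of (1) has nonnegative expectation, whatever the weights. The weak learner returns an assignment for which it is nonnegative.

At the end, the vote history of a uniformly random example has exactly the law generated by the source against the chosen tables. ∎

## B Proof for Theorem 4.1: Training Error Bound

Let $\eta=1/100$.

### B.1 A Game for One Epoch

Let $z\in\{0,1,\dots,k\}$ be the slot holding $y$, with $z=0$ if $y$ is not stored. At each step an adversary, who sees everything, chooses a law $P$ for the outcome.

- If $z=j\ge1$, it must have $P(j)\ge P(i)+\gamma$ for all slots $i\ne j$.
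- If $z=0$, it also chooses the probability $q\le P(\mathrm{miss})$ that the vote is $y$. It must have $q\ge P(i)+\gamma$ for all slots $i$.

The legal moves form polytopes, and every $\gamma$-source makes legal moves.

The player sees only outcomes. After a miss, it may overwrite one slot with the vote. The game starts at $z=0$ or $z=1$, each with probability $1/2$. After $\tau$ steps the player names a slot. It *wins* if that slot holds $y$ and, in case the game started at $z=1$, slot 1 was never overwritten.

### B.2 Playing against a Known Adversary

**Lemma B.1.** For some $\tau=O(k^2\lambda_{k-1}/\gamma^2)$, every randomized adversary admits a response that wins with probability at least $1-4\eta$.

*Proof.* Let $\omega_z$ be the posterior probability of $z$ given the player's observations. Let $P_z$ and $q$ describe the next step, conditionally on those observations and on $z$. By convexity, these are legal moves.

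While $\omega_0>\eta$, the player acts as follows. If $\min_{j\ge1}\omega_j\le\eta\omega_0q$ and the outcome is a miss, it overwrites a slot attaining the minimum. Otherwise it does nothing. We bound the length of this stage.

**The potential.** Let $L_1=\ln(1/(\eta^2\gamma))$ and $L_{r+1}=\max\{2,\ln L_r\}$. By induction, $2\le L_r\le\lambda_r+10$. Define
$$G_r(a,b)=\min\{a,\ a^{1/L_r}b^{1-1/L_r},\ eb\},\qquad J(a,b)=\min\{a,\ \eta\sqrt{\gamma ab}\},$$
$$\Phi(\omega)=7k^2\omega_0+\sum_{r=1}^{k-1}\ \sum_{\substack{i,j\ge1\\ i\ne j}}G_r(\omega_i,\omega_j)+\sum_{j\ge1}J(\omega_j,\omega_0).$$
Every term is nonnegative, nondecreasing, concave and homogeneous of degree one. Initially $\Phi\le4k^2$.

By homogeneity, the expected value of a term after an observation is the sum, over outcomes $o$, of its values at the masses $(\omega_zP_z(o))_z$. By concavity, observation does not increase any term in expectation.

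Write $H(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. For $\alpha\le1/2$, the inequality $P^\alpha P'^{1-\alpha}\le2\alpha\sqrt{PP'}+(1-2\alpha)P'$ gives
$$\sum_oP(o)^\alpha P'(o)^{1-\alpha}\le1-\alpha H(P,P'). \tag{3}$$

We claim that each step with $\omega_0>\eta$ lowers $\Phi$ in expectation by at least
$$\delta=\eta^3\gamma^2/(2L_{k-1}).$$
For this calculation, number the slots so that $\omega_1\ge\dots\ge\omega_k$.

**Case A: $\omega_k\le\eta\omega_0q$.** After a miss, overwriting gives slot $k$ the mass $\omega_0q$. It lowers the mass of $z=0$ by at least $(1-\eta)\omega_0q$.

The terms involving slot $k$ then total at most $(2e(k-1)^2+1)\omega_0q\le6k^2\omega_0q$. Overwriting raises no other term. So $\Phi$ falls in expectation by at least
$$\big(7(1-\eta)-6\big)k^2\omega_0q\ge\eta\gamma\ge\delta.$$

**Case B: $\omega_k>\eta\omega_0q$.** Put $\theta=\omega_k/\eta^2$, so that $\theta\ge q\ge\gamma$.

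Let $r\le k-1$ be the largest index with $\omega_r/\omega_{r+1}\le e^{L_r}$. The index $r=1$ qualifies because $\omega_k\ge\eta^2\gamma$. Put $j=r+1$. If $j<k$, then $\omega_j/\omega_k>e^{L_j}\ge L_r$. So in all cases
$$\frac{\omega_j}{L_r\,\omega_k}\ge\frac1{L_{k-1}}. \tag{4}$$

*Suppose $P_j(j)\le4\theta$.* Then also $P_j(r)\le4\theta$. Legality gives
$$\big(P_r(r)-P_j(r)\big)+\big(P_j(j)-P_r(j)\big)\ge2\gamma.$$
So $P_r$ and $P_j$ differ by at least $\gamma$ on an outcome to which $P_j$ gives probability at most $4\theta$. Hence
$$H(P_r,P_j)\ge(\sqrt{4\theta+\gamma}-\sqrt{4\theta})^2\ge\gamma^2/(20\theta).$$
The middle expression attains the minimum in $G_r(\omega_r,\omega_j)$, and it is at least $\omega_j$. By (3) and (4), this term falls in expectation by at least
$$\frac{\omega_j}{L_r}\cdot\frac{\eta^2\gamma^2}{20\,\omega_k}\ge\delta.$$

*Suppose $P_j(j)>4\theta$.* Since $P_0(j)\le q\le\theta$, we have $H(P_j,P_0)\ge\theta\ge\gamma$. The second expression attains the minimum in $J(\omega_j,\omega_0)$, and it is at least $\eta^3\gamma$. By (3), this term falls in expectation by at least $\eta^3\gamma^2/2\ge\delta$. This proves the claim.

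**Finishing the game.** The expected time to reach $\omega_0\le\eta$ is at most $4k^2/\delta$. The player allows $\lceil4k^2/(\eta\delta)\rceil$ steps for this stage. When the stage ends, it stops overwriting, counts hits for $\lceil2\gamma^{-2}\ln(k/\eta)\rceil$ steps, and names the slot with most hits. Let $\tau$ be the sum of these two numbers.

There are four ways to lose, each of probability at most $\eta$.

1. The first stage does not finish in time (Markov's inequality).
2. It finishes, but $y$ is not stored.
3. The label $y$ is stored but loses the count (the Azuma–Hoeffding inequality and a union bound).
4. Slot 1 holds $y$ when it is first overwritten. At any overwrite, the discarded mass is at most $\eta$ times the mass of the vote, so its posterior probability is at most $\eta$. ∎

### B.3 One Strategy with Small Memory

We may restrict the adversary to the vertices of its polytopes, so the game is finite. By the minimax theorem and Lemma B.1, one randomized strategy $\sigma$ wins with probability at least $1-4\eta$ against all adversaries. The player has perfect recall, so by Kuhn's theorem $\sigma$ may be taken to randomize separately at each history.

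Extend the hidden state by a flag with three values: the game started at $z=0$; it started at $z=1$ and slot 1 is intact; or it started at $z=1$ and slot 1 has been overwritten. Let $Z$ be the set of extended states. For a player's history $\pi$ and $\zeta\in Z$, let $w_\zeta(\pi)$ be the worst-case probability that $\sigma$ wins from there.

Let $N=\tau/\eta$, and consider vectors in $[-1,1]^Z$ whose coordinates are multiples of $1/N$. Define sets $V_t$ of such vectors backwards in time.

- $v\in V_\tau$ if some random choice of a slot wins from every $\zeta$ with probability at least $v_\zeta$.
- $v\in V_t$ if one can assign to each outcome a distribution over pairs (action, $v'\in V_{t+1}$) so that $\mathbb E\,v'_{\zeta'}\ge v_\zeta$ for every $\zeta$ and every legal move. Here $\zeta'$ is the next state.

Each membership test is a linear program of size $(k/\gamma)^{O(k)}$. For every history $\pi$ of length $t$,
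$$\big(\lfloor Nw(\pi)\rfloor-(\tau-t)\big)/N\in V_t.$$
This follows by backward induction: use the action distributions of $\sigma$, and note that rounding loses at most $1/N$ per step.

Now let the player remember only a vector $v\in V_t$. It starts from the vector above for the empty history, and follows the solutions of the linear programs. Then $v_\zeta$ is a submartingale, so the player wins with probability at least $1-5\eta$. Consequently it wins with probability at least $0.9$ from each of the two starting states.

### B.4 Amplification

Divide the blocks into $R=T/\tau$ epochs. Between epochs, keep an *incumbent* in slot 1 and a counter, initially $0$. The other slots are emptied.

- If the counter is $0$, empty all slots and play the strategy of B.3. The named label becomes the incumbent, and the counter becomes $1$.
- Otherwise, play the strategy with the incumbent in slot 1, but halt for the rest of the epoch if it attempts to overwrite slot 1. Increase the counter if it finishes and names slot 1. Decrease the counter in every other case.

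Let $X$ be the counter, with a plus sign if the incumbent is $y$ and a minus sign otherwise. Each epoch changes $X$ by $\pm1$, and a decrease implies a loss in the game. So $X$ increases with conditional probability at least $0.9$. By the Azuma–Hoeffding inequality, $\Pr[X\le0]\le e^{-0.32R}$ after $R$ epochs. When $X>0$, the prediction is correct.

The auxiliary channel stores $v$, the counter and a halting bit. Lemma 3.3(i) completes the proof. ∎

## C Proof for Theorem 4.2: Depth Lower Bound

We construct a source and apply Lemma 3.3(ii). After increasing $\gamma$ by at most a factor of two, we may assume that it is rational.

Let $\omega_j$ be the probability that slot $j$ holds $y$, given the outcomes so far, and let $\omega_0=1-\sum_{j\ge1}\omega_j$. We specify the probabilities of $y$ and of the stored labels. The remaining probability is spread evenly over the other labels. Each of these receives at most $1/(C-k-1)\le\gamma$.

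**One slot.** Give the stored label probability $2\gamma$. If $y$ is not stored, give it probability $3\gamma$. Outcomes then carry no information about the stored label. A newly stored label has posterior at most $3\gamma/(1-2\gamma)$. So the error is at least $1/2$ for small $\gamma$.

From now on $k\ge2$, implied constants depend on $k$, and $\gamma$ is sufficiently small.

### C.1 A Potential

Let $\Lambda_1=\frac12\ln(1/\gamma)$, $\Lambda_{r+1}=\frac12\ln\Lambda_r$, and $\Lambda=\Lambda_{k-1}$. Then $\Lambda=\Theta(\lambda_{k-1})$ and $\Lambda_1\ge\dots\ge\Lambda_{k-1}\ge k$.

For $\omega\in(0,\infty)^k$, write $\omega_{(1)}\ge\dots\ge\omega_{(k)}$ for the sorted entries. Put $a_1=1$, and $a_r=\omega_{(r)}$ for $2\le r\le k-1$. With $\rho(t)=\min\{1,\max\{0,1+t\}\}$, define
$$\kappa_j=\prod_{r=1}^{k-1}\rho\Big(\frac{\ln(\omega_j/a_r)}{\Lambda_r}\Big),\qquad \Psi_0=\sum_j\omega_j\kappa_j,$$
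$$b=\max\Big\{\omega_{(k)},\ \max_{r\le k-1}a_re^{-\Lambda_r}\Big\}\ge\sqrt\gamma.$$

If $j$ has rank $s$, the factors with $r\ge\max\{s,2\}$ equal one. So $\kappa_j$ depends only on $\omega_j$ and the larger entries.

Entries below $\sqrt\gamma$ affect neither $\Psi_0$ nor $b$. We may therefore treat a zero entry as a sufficiently small positive constant.

Since $\Lambda_{s-1}=e^{2\Lambda_s}$, the definition of $b$ gives
$$\omega_{(s)}/\Lambda_{s-1}\le b/\Lambda\qquad(2\le s\le k). \tag{5}$$

Use the coordinates $x_j=\ln\omega_j$. Let $\xi_1,\dots,\xi_k$ be independent, with a fixed smooth density supported in $[-1,1]$. Set
$$\Psi(x)=\mathbb E\,\Psi_0(x+\xi)=\sum_j\omega_j\tilde\kappa_j(x),\qquad \tilde\kappa_j(x)=\mathbb E\big[e^{\xi_j}\kappa_j(x+\xi)\big].$$

**Lemma C.1.**

(a) $\Psi$ is symmetric and nondecreasing in each entry.

(b) Raising a smallest entry to any value at most $b/e^2$ leaves $\Psi$ unchanged.

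(c) Suppose $\omega_1$ is a largest entry. At all points within $\ell_\infty$-distance $1$ of $x$, the first and second derivatives of $\tilde\kappa_j$ in the directions $2,\dots,k$ are $O(b/(\Lambda\omega_j))$.

*Proof.* The functions $\kappa_j$ are Lipschitz in $x$. So it suffices to bound their derivatives almost everywhere, and we may assume that the entries are distinct.

(a) Let $i$ have rank $r$. Then $\partial_i\kappa_i\ge0$. For $j\ne i$, the derivative $\partial_i\kappa_j$ vanishes unless $2\le r\le k-1$ and $\omega_j<\omega_i$.

In that case only factor $r$ varies. The product of the other factors is at most $\kappa_i$, because factor $r$ of $\kappa_i$ equals one. So $\partial_i\kappa_j\ge-\kappa_i/\Lambda_r$, and
$$\partial_i\Psi_0\ge\omega_i\kappa_i(1-k/\Lambda)\ge0.$$
Averaging preserves monotonicity and symmetry.

(b) If such a raise is possible, then $b=a_re^{-\Lambda_r}$ for some $r\le k-1$. After perturbation by $\xi$, the reference value $a_r$ becomes some $a_r'\ge a_r/e$ that does not depend on the raised entry. The perturbed entry is at most $a_r'e^{-\Lambda_r}$, both before and after the raise. Entries at or below this level contribute zero, and they do not affect the contributions of larger entries.

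(c) Let $x'=\ln\omega'$ be within distance $2$ of $x$, so that $b(x')\le e^2b$. Let $i\ge2$.

If $j$ has rank $s\ge2$ at $x'$, then $|\partial_i\kappa_j|\le k/\Lambda_{s-1}$. By (5), $\omega'_j|\partial_i\kappa_j|=O(b/\Lambda)$.

If $j$ has rank $1$ at $x'$, then $\partial_i\kappa_j=0$ unless $i=j$. In that case $\omega_j'\le e^2\omega_{(2)}$ and $|\partial_j\kappa_j|\le1/\Lambda_1$, so (5) gives the same bound.

Averaging bounds the first derivatives of $\tilde\kappa_j$. For the second derivatives, move one derivative onto the smooth kernel. ∎

### C.2 The Source

Suppose $\omega_{(1)}<1/(4k)$, so that $\omega_0\ge3/4$. Choose a rational $p\in[b/200,b/100]$. Then $3\gamma\le p\le1/(400k)$.

Below, $j$ ranges over the occupied slots, numbered so that slot 1 has the largest posterior.

- If $y$ is stored, give it probability $p+\gamma$. Give every other stored label probability $p$.
- If $y$ is not stored, give it probability $p+3\gamma$. Give slot $j\ge2$ probability $p-\gamma\omega_j/\omega_0$. Give slot 1, if occupied, probability $p+\gamma+\gamma\sum_{j\ge2}\omega_j/\omega_0$.

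These distributions have margin at least $\gamma$. Averaged over the position of $y$, slot 1 is hit with probability $p+\gamma$, and each other occupied slot with probability $p$. The probability of a miss does not depend on the position of $y$. Bayes' rule therefore gives the following updates.

- A hit on slot $j\ge2$ multiplies $\omega_j$ by $1+\gamma/p$.
- A hit on slot 1 divides every $\omega_j$ with $j\ge2$ by $1+\gamma/p$.
- All other posteriors of stored labels are unchanged.
- After a miss, the vote is $y$ with probability at most $2(p+3\gamma)\le b/e^2$.

Let $\Delta$ be the resulting change in $x$. Then $\Delta_1=0$, $\|\Delta\|_\infty\le\gamma/p$, $\Pr[\Delta\ne0]=O(p)$, and $\mathbb E\,e^{\Delta_j}=1$. It follows that both $\mathbb E\|\Delta\|^2$ and $\|\mathbb E\Delta\|$ are $O(\gamma^2/p)$.

Taylor's formula and Lemma C.1(c) now give
$$\mathbb E\,\Psi(x+\Delta)-\Psi(x)=\sum_j\omega_j\,\mathbb E\Big[e^{\Delta_j}\big(\tilde\kappa_j(x+\Delta)-\tilde\kappa_j(x)\big)\Big]=O\Big(\frac b\Lambda\cdot\frac{\gamma^2}p\Big)=O\Big(\frac{\gamma^2}\Lambda\Big).$$

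The block then keeps at most $k$ labels from among the stored ones and the vote. By Lemma C.1(a) and (b), no such choice increases $\Psi$.

### C.3 Conclusion

Start from $\omega_1=\dots=\omega_k=0$, where $\Psi=0$, and stop as soon as $\omega_{(1)}\ge1/(4k)$. At that point $\Psi\ge1/(8ek)$, since the largest perturbed entry is at least $1/(4ek)$ and has $\kappa\ge1/2$.

By Markov's inequality, for some integer $\tau_0=\Theta(\Lambda/\gamma^2)$, the probability of stopping within $\tau_0$ steps is at most $1/4$. Before stopping, $y$ is stored with conditional probability at most $1/4$. So at each time $t\le\tau_0$, with probability at least $1/2$, the process has not stopped and $y$ is not stored.

After $\tau_0$ steps, condition on this event. All posteriors become zero again, and the source restarts. Once the process has stopped, or the event has failed, the source simply votes $y$.

At time $T$, the label $y$ is absent from the slots with probability at least $2^{-\lceil T/\tau_0\rceil}$. All probabilities used are rational, so Lemma 3.3(ii) applies. ∎

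## D Proof for Theorem 5.1: Additive Networks

Let $a=\lfloor1/\gamma\rfloor$ and $K=a\cdot(a+1)!$. For $y\in[C]$ and $A\subseteq[C]\setminus\{y\}$ with $|A|\le a$, put
$$s_{y,A}=\tfrac1a\,e_y+\big(1-\tfrac1a\big)\,\mathrm{unif}(A\cup\{y\}).$$
The training set consists of all $x\in[C]^K$ whose empirical distribution is some $s_{y,A}$, with label $y$. The hypotheses are the $K$ coordinates. Their uniform vote has margin at least $1/a\ge\gamma$.

**Symmetrization.** The score vector of an additive network has the form $\sum_jM^{(j)}e_{x_j}$, where all columns of all $M^{(j)}$ lie in one space of dimension $n+1$. Put $M=\sum_jM^{(j)}$. Averaging over permutations of the coordinates shows that $y$ is the unique largest entry of $Ms_{y,A}$.

Taking $A=\emptyset$ gives $d(y,l):=M_{yy}-M_{ly}>0$ for $l\ne y$. In general,
$$\sum_{v\in A}(M_{lv}-M_{yv})<\Big(1+\frac{|A|+1}{a-1}\Big)d(y,l)\le3\,d(y,l). \tag{6}$$

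Form $N=\lfloor C/2\rfloor$ disjoint pairs of classes $(y_i,l_i)$, each ordered so that $d(y_i,l_i)\ge d(l_i,y_i)$. Define
$$R_{ij}=\frac{M_{y_iy_j}-M_{l_iy_j}}{d(y_i,l_i)}.$$
This matrix has unit diagonal and rank at most $n+1$.

Apply (6) to both orders of a pair. Any $r\le a$ off-diagonal entries of a row then sum to a number in $(-3,3)$. So the $r$-th largest positive off-diagonal entry in a row is below $3/\min\{r,a\}$. The same holds for the magnitudes of the negative entries.

**The case $C\le\gamma^{-4}$.** We have $\|R\|_F^2\le N(31+18N/a^2)$. Hence
$$\operatorname{rank}R\ge\frac{(\operatorname{tr}R)^2}{\|R\|_F^2}=\Omega(\min\{C,\gamma^{-2}\}),$$
which suffices because $\log C\le4\log(1/\gamma)$.

**The case $C>\gamma^{-4}$.** Each row has fewer than $2a$ off-diagonal entries of magnitude above $3/a$. By Turán's theorem, some principal submatrix of order $N'\ge N/(4a+1)\ge C^{3/4}/15$ contains none of them.

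Alon (2009) proved the following. If an $N'\times N'$ real matrix has unit diagonal and off-diagonal entries of magnitude at most $\epsilon$, where $1/(2\sqrt{N'})\le\epsilon<1/4$, then its rank is $\Omega(\log N'/(\epsilon^2\log(1/\epsilon)))$. Taking $\epsilon=3/a$ completes the proof. ∎

## E Proof for Theorem 5.2: The Greedy Oracle

**A noise distribution.** Identify the classes with $\mathbb F_2^{2d}$. Let $\chi_a(y)=(-1)^{a\cdot y}$ and $Q(\nu)=\sum_{i\le d}\nu_{2i-1}\nu_{2i}$. Factoring over pairs of coordinates gives
$$\sum_\nu(-1)^{Q(\nu)}\chi_a(\nu)=\sqrt C\,(-1)^{Q(a)}.$$
In particular, $|Q^{-1}(1)|=(C-\sqrt C)/2$.

Put $\gamma'=1/(\sqrt C+2)$ and $P=\gamma'e_0+(1-\gamma')\,\mathrm{unif}(Q^{-1}(0))$. Then $P(0)\ge P(\nu)+\gamma'$ for all $\nu\ne0$, and the identity above gives
$$\psi:=CP-1=2\gamma'\sum_{a\ne0,\ Q(a)=0}\chi_a. \tag{7}$$

**The training set.** Fix $A\subseteq Q^{-1}(1)$ with $|A|=n$. Draw $y$ and $a\in A$ uniformly and independently. Let $\sigma=\chi_a(y)$ with probability $4/5$, and $\sigma=-\chi_a(y)$ otherwise. The hypothesis $h_0$ outputs $(a,\sigma)$, encoded injectively as a class.

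Define a noise law that uses $P$ with probability $1/24$ if $\sigma=\chi_a(y)$, uses $P$ with probability $1/12$ if $\sigma\ne\chi_a(y)$, and is otherwise uniform. Write each of these two laws as the empirical distribution of a list $(\nu_i)_{i\in\mathbb Z_K}$, with a common $K$.

Give the example a uniform index $i\in\mathbb Z_K$. For $1\le j\le K$, set $h_j=y+\nu_{i+j}$, using the appropriate list. All probabilities are rational, so a finite training set realizes them exactly. The uniform vote of $h_1,\dots,h_K$ has margin at least $\gamma'/24=\gamma$ on every example.

**The loss.** Fix $j\ge1$ and write $v=h_j$. Consider scores $F(c,l)$ that depend on the example through $c=(a,\sigma,v)$. We center each row of $F$, which does not change the loss. Below, averages and inner products are uniform over their indices.

Let $\beta=\frac12\ln2$ and $F^*(c,l)=\beta\sigma\chi_a(l)$. The density of $(c,y)$ with respect to the uniform distribution is
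$$w(c,y)=\tfrac45e^{2F^*(c,y)}\Big(1+\frac{e^{-F^*(c,y)}}{12\sqrt2}\,\psi(v+y)\Big)\ge\tfrac13.$$
Up to an increasing affine transformation, the oracle's objective is
$$\mathcal L(F)=\operatorname{avg}_{c,y,l}\,w(c,y)\,e^{F(c,l)-F(c,y)}.$$
Using $\operatorname{avg}_le^{F^*(c,l)}=\cosh\beta=3/(2\sqrt2)$ and $\operatorname{avg}\psi=0$, we find that $\mathcal L(F^*)=9/10$. The gradient at $F^*$ is
$$\Gamma(c,l)=-\psi(v+l)/20.$$

Symmetrizing in $y$ and $l$ shows that, at any $F$, the second derivative in a row-centered direction $D$ is at least
$$\tfrac13\operatorname{avg}\,\cosh\big(F(c,l)-F(c,y)\big)\big(D(c,l)-D(c,y)\big)^2\ge\tfrac23\|D\|^2.$$
Therefore, with $Y=F^*-\frac32\Gamma$,
$$\mathcal L(F)-\mathcal L(F^*)\ge\tfrac13\big(\|F-Y\|^2-\|F^*-Y\|^2\big). \tag{8}$$

**The best scores with $n$ channels.** The row spaces of $F^*$ and $\Gamma$ are orthogonal, by (7) and the choice of $A$. Their column spaces are orthogonal, because $F^*$ is odd in $\sigma$ and $\Gamma$ does not depend on $\sigma$.

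In the averaged inner products, $F^*$ has $n$ singular values equal to $\beta/\sqrt n$. Those of $\frac32\Gamma$ are at most $3\gamma'/20<\beta/\sqrt n$. By the Eckart–Young theorem, $F^*$ is the unique closest matrix to $Y$ of rank at most $n$.

Scores from $n$ channels and an affine head have rank at most $n$ once their mean over $c$ is removed. Since $Y$ has mean zero over $c$, a nonzero mean only increases the distance to $Y$. By (8), $F^*$ is the unique minimizer of $\mathcal L$ among these scores. It is attained by the stream $\sigma e_a\in\mathbb R^A$.

**The run.** In the first round, the oracle can attain $\mathcal L=9/10$ with $h_0$. With $h_j$ alone, for $j\ge1$, the density of $(v,y)$ is at least $11/12$, so $\mathcal L\ge11/12$. The oracle therefore picks $h_0$, and the stream becomes a function of $(a,\sigma)$.

Suppose the stream is a function of $(a,\sigma)$. Whichever hypothesis comes next, the optimal centered scores are $F^*$. The rows of $F^*$ affinely span an $n$-dimensional space, so the centered head is injective on $\mathbb R^n$. Hence the new stream is again a function of $(a,\sigma)$.

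By induction, this holds at every depth. Given $(a,\sigma)$, no class has probability above $8/(5C)$. The training error is therefore at least $1-2/C$. ∎
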